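\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Reg{\mathrm{R}}
\def\M{\mathcal{M}}
\def\P{\mathcal{P}}
\def\ii{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\calclayout

\title[How much recency bias is optimal?]{How Much Recency Bias Is Optimal?\\ Regret and the Interpolation Error of Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{Melo} bounds the regret of random utility learners with recency bias when payoffs move by at most $B$ per period. We determine how far these bounds can be improved. Fix the number of alternatives and a sufficiently large bound on payoffs. The minimax regret is $BV(T)/\sqrt2+O(T^{1/3})$, where $V(T)$ is the minimax regret for payoffs in the unit ball. It is attained with a recency bias equal to \emph{half} of the last payoff. If a finite linear filter $a$ of the payoffs has mean square at most $B^2$, the factor $\sqrt2$ becomes $\|a\|_2$. For smooth random utility models, the best linear recency rule on this class is the backward half of Kolmogorov's interpolator. It can beat the natural forecast by a factor exponential in the order of the filter. When payoffs are a summable moving average of shocks with bounded mean square, regret $o(\sqrt T)$ is attainable if and only if the interpolation error vanishes. For a finite moving average of bounded shocks, the minimax regret is bounded in $T$ if the filter has a unit root, and is of order $\sqrt T$ otherwise. On these moving averages, the standard forecast-error bound is never better than order $\sqrt T$.
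\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In an online decision problem, a decision maker (DM) repeatedly chooses among $N$ alternatives before seeing their payoffs. She is judged by her regret against the best fixed alternative (\citealp{Hannan}). \citet{Melo} studies a DM who applies a random utility model (RUM) to cumulative payoffs. Her choice probabilities are then the gradient of the social surplus function $\varphi$, and he calls the resulting rule the Social Surplus Algorithm (SSA).

To model recency bias, Melo adds to the cumulative payoffs a statistic $\beta_t$ of recent ones. Following \citet{RS}, his analysis rests on the inequality
\begin{equation}\label{forecast}
\Reg^T\le \eta\varphi(0)+\frac{L}{2\eta}\sum_{t=1}^T\|u_t-\beta_t\|^2 ,
\end{equation}
where $u_t$ is the payoff vector, $\eta$ is the scale of the preference shocks, and $L$ measures the curvature of $\varphi$. His Proposition 6 applies (\ref{forecast}) to payoffs with $\|u_t-u_{t-1}\|\le B$. The best of its bounds is $B\sqrt{2L\varphi(0)T}$, obtained with $\beta_t=u_{t-1}$.

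Inequality (\ref{forecast}) suggests that $\beta_t$ should be a forecast of $u_t$, and that the forecast error measures the difficulty of the problem. We show that both suggestions fail. To second order, the cost of a period is proportional to $u_t(u_t-2\beta_t)$. With $\beta_t=u_{t-1}/2$, this equals
\[
\tfrac12(u_t-u_{t-1})^2+\tfrac12(u_t^2-u_{t-1}^2).
\]
The first term is half the squared forecast error, and the second telescopes. The weight $1/2$ is the one that $u_{t-1}$ receives when a random walk is \emph{interpolated} from its two neighbors. We develop this observation into four contributions. Throughout, $N$ is fixed and payoffs are bounded.

First, we find the exact limit of improvement. Suppose that $\sum_k a_ku_{t-k}$ has mean square at most $B^2$, for a finite filter $a$. If the bound on payoffs is not too small, the minimax regret is $BV(T)/\|a\|_2+O(T^{1/3})$ for every $N$ and every norm. Here $V(T)$ is the minimax regret for payoffs in the unit ball. The same formula holds, with $\|a\|_2=\sqrt2$, under Melo's period-by-period condition.

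Second, for RUMs with bounded second and third derivatives of $\varphi$, we bound the regret of linear recency rules from above and below by one expression in the frequency domain. The lower bounds apply when $\eta\to\infty$, $\eta=o(T)$, and the bound on payoffs is large enough. They single out one optimal rule on the mean-square class. They also settle the three rules in Melo's Proposition 6, the first exactly and the other two up to universal constants.

Third, we consider payoffs that are a summable moving average of unobserved shocks with bounded mean square. Regret $o(\sqrt T)$ is attainable exactly when Kolmogorov's interpolation error is zero.

Fourth, we give a nonlinear correction of the logit rule whose regret is bounded in $T$ whenever payoffs do not accumulate at some known frequency. For example, if payoffs are $S$-period averages of arbitrary shocks in $[-1,1]$, with $S\ge2$ known, its regret never exceeds $192\log N$. Every choice of $\beta_t$ in (\ref{forecast}) leaves a bound of order at least $\sqrt T$ on this class. Fractional moving averages produce every minimax rate $T^\gamma$ with $0<\gamma<1/2$.

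We set up the model in \S\ref{s2} and derive the optimal recency bias in \S\ref{s3}. Moving averages are treated in \S\ref{s4} and bounded regret in \S\ref{s5}. Earlier work is discussed in \S\ref{s6}, and \S\ref{s7} lists what remains open. All proofs are in Appendix \ref{proofs}.
\smallskip

\noindent\textbf{Notation.} The simplex is $\Delta_N$, the first coordinate vector is $e_1$, and a prime denotes transposition. For a summable real sequence $a$, we write $\hat a(\omega)=\sum_k a_ke^{\ii k\omega}$ and $(a*u)_t=\sum_ka_ku_{t-k}$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on all fixed data, including $N$, but not on $T$, $\eta$ or the payoff sequence.

\section{Online decision problems with predictable payoffs}\label{s2}

There are $N\ge2$ alternatives. In period $t$ the DM chooses $x_t\in\Delta_N$ as a function of past payoffs, and then observes $u_t\in\RR^N$. Put $u_t=0$ for $t\le0$ and $\theta_t=u_1+\dots+u_t$. Her regret is
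\[
\Reg^T=\max_i\theta_{iT}-\sum_{t=1}^T\langle u_t,x_t\rangle .
\]
For a class $\mathcal C$ of payoff sequences, $\Reg^*(\mathcal C)$ is the infimum over all learning rules of the worst-case regret on $\mathcal C$.

Fix a norm $\|\cdot\|$ on $\RR^N$, and let $V(T)$ be the minimax regret when $\|u_t\|\le1$ for all $t$. For the sup norm, $V(T)\sim\sqrt{2T/\pi}$ when $N=2$ (\citealp{Cover}). For that norm and general $N$, $V(T)\le\sqrt{2T\log N}$, and the ratio of the two sides tends to one as first $T$ and then $N$ tend to infinity (\citealp{CB}).

A \emph{filter of order $m$} is a nonzero real vector $a=(a_0,\dots,a_m)$. Write $\xi_t=(a*u)_t$. Given $B,U>0$, we consider the classes
\begin{align*}
\P_T(a)&=\{u:\ \|u_t\|\le U\text{ and }\|\xi_t\|\le B\text{ for all }t\le T\},\\
\M_T(a)&=\Big\{u:\ \|u_t\|\le U\text{ for all }t\le T,\text{ and }\textstyle\sum_{t\le T}\|\xi_t\|^2\le B^2T\Big\}.
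\end{align*}
Thus $\P_T(a)\subseteq\M_T(a)$. When $a_0=1$, $\xi_t$ is the error of the forecast $-\sum_{k\ge1}a_ku_{t-k}$. Melo's condition defines $\P_T(1,-1)$.

A \emph{linear recency rule} is $\beta_t=\sum_{k\ge1}b_ku_{t-k}$ with real weights. We require $\sum_kb_kz^k$ to be a rational function with no poles in the closed unit disc. This covers finite and geometric weights.

Let $\varphi(\theta)=\EE\max_i(\theta_i+\epsilon_i)$ be the social surplus of a RUM. The SSA with recency bias plays
\begin{equation}\label{ssa}
x_t=\nabla\varphi\big((\theta_{t-1}+\beta_t)/\eta\big).
\end{equation}

\begin{assumption}\label{A}
The shocks $\epsilon_i$ have mean zero, and $\varphi$ is of class $C^3$ with bounded second and third derivatives.
\end{assumption}

After centering the shocks, the assumption holds for every generalized nested logit, whose surplus is a composition of log-sum-exp functions. It also holds for every probit with nonsingular covariance. Define
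\[
\Lambda=\sup_\theta\max_{\|v\|\le1}v'\nabla^2\varphi(\theta)v .
\]
This is the curvature that $L$ bounds in (\ref{forecast}). For the logit and the sup norm, $\Lambda=1$ and $\varphi(0)=\log N$.

\section{The optimal recency bias}\label{s3}

Associate with a filter $a$ the recency weights
\begin{equation}\label{bstar}
b_k^*=-\frac{\sum_ja_ja_{j+k}}{\|a\|_2^2},\qquad k=1,\dots,m .
\end{equation}
These weights are classical. Suppose that $\hat a$ has no zeros and that a stationary scalar process satisfies $a*u=\xi$, where $\xi$ is white noise with variance $B^2$. The best linear estimate of $u_t$ from all the \emph{other} observations is $\sum_kb_k^*(u_{t-k}+u_{t+k})$, and its root mean square error is $B/\|a\|_2$ (\citealp{Kolmogorov}). The rule $b^*$ keeps the half of this estimate that the DM can observe. No stochastic assumption on payoffs is made in what follows.

\subsection{The minimax regret}

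\begin{theorem}\label{T1}
Let $a$ be a filter of order $m$, and let $U\ge B\sqrt{m+1}/\|a\|_2$. For every $N$ and every norm,
\[
\Reg^*(\M_T(a))=\frac{B}{\|a\|_2}\,V(T)+O(T^{1/3}).
\]
The upper bound holds for every $U$. For $a=(1,-1)$ and $U\ge B$, the same formula holds for $\Reg^*(\P_T(a))$.
\end{theorem}

The theorem has three implications. First, under Melo's condition, no learning rule can improve on $BV(T)/\sqrt2$ by more than $O(T^{1/3})$. With two alternatives and the sup norm, this value is asymptotic to $B\sqrt{T/\pi}$.

Second, if $a_0=1$ and the forecast is not identically zero, then $\|a\|_2>1$. Payoffs that can be linearly forecast to within $B$ are therefore strictly easier than payoffs of size $B$. Inequality (\ref{forecast}), used with that forecast, gives the same bound for both.

Third, the rule that attains the upper bound evaluates the gradient of a convex potential at $\theta_{t-1}+\beta_t$, with the weights $b^*$. That potential changes over time, and we do not claim that it comes from a RUM. We turn next to the SSA itself.

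\subsection{Linear recency rules in the SSA}

For $\omega\in(0,\pi]$ with $\hat a(\omega)\ne0$, define
\[
\rho_\omega(b)=\frac{1-2\re\hat b(\omega)}{|\hat a(\omega)|^2},\qquad \rho(b)=\sup_\omega\rho_\omega(b).
\]

\begin{theorem}\label{T2}
Let Assumption \ref{A} hold, and let the DM use (\ref{ssa}) with a linear recency rule $b$.
\begin{itemize}
\item[i)] If $\rho(b)<\infty$ and $\eta\ge1$, then on $\M_T(a)$
\[
\Reg^T\le\eta\varphi(0)+\rho(b)\frac{\Lambda B^2T}{2\eta}+C\Big(\frac1\eta+\frac{T}{\eta^2}\Big).
\]
\item[ii)] Fix $\omega$ with $\rho_\omega(b)>0$, and let $U\ge\sqrt2B/|\hat a(\omega)|$. If $\eta\to\infty$ and $\eta/T\to0$, then the worst-case regret on $\M_T(a)$ is at least
\[
(1-o(1))\Big(\eta\varphi(0)+\rho_\omega(b)\frac{\Lambda B^2T}{2\eta}\Big).
\]
On $\P_T(a)$ the same bound holds if $\omega=\pi$, and it holds with $\rho_\omega(b)/2$ in place of $\rho_\omega(b)$ if $\omega<\pi$.
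\item[iii)] We have $\rho(b)\ge1/\|a\|_2^2$, with equality if and only if $b=b^*$.
\end{itemize}
\end{theorem}

Consequently, every linear rule other than $b^*$ has a strictly larger leading constant on $\M_T(a)$, for all tunings in part ii), once $U$ is large enough. The optimal weights do not depend on the distribution of the shocks.

The identity $1-2\re\hat b=|1-\hat b|^2-|\hat b|^2$ shows what (\ref{forecast}) misses. That inequality keeps only the first term on the right. Once the second term is kept, the best rule is the one that makes $\rho_\omega$ constant across frequencies.

We now return to $a=(1,-1)$. Here $b^*$ is the \emph{half-step} rule $\beta_t=u_{t-1}/2$. Melo considers the last payoff, the average of the last $S$ payoffs, and the geometrically discounted average with factor $\delta\in(0,1)$. Put $\mathcal B(r)=B\sqrt{2r\Lambda\varphi(0)T}$.

\begin{corollary}\label{C1}
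Let Assumption \ref{A} hold. Take a rule from Table \ref{tab}, and let $U$ be large enough given $B$ and the rule. On $\P_T(1,-1)$, a suitable $\eta$ gives worst-case regret at most $\mathcal B(\overline r)+O(1)$. Every tuning with $\eta\to\infty$ and $\eta/T\to0$ gives worst-case regret at least $(1-o(1))\mathcal B(\underline r)$.
\end{corollary}

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\textbf{Rule}&\textbf{Melo's factor}&$\underline r$&$\overline r$\\ \hline
Half-step&--&$1/2$&$1/2$\\
One-step&$1$&$3/4$&$3/4$\\
$S$-step, $S\ge2$&$S^2$&$S^2/(8\pi^2)$&$(S+1)^2/4$\\
Geometric&$(1-\delta)^{-3}$&$(1-\delta)^{-2}/12$&$(1-\delta)^{-2}$
\end{tabular}
\medskip
\caption{The factor $r$ in $\mathcal B(r)$. Melo's bounds have $L$ in place of $\Lambda$.}\label{tab}
\end{table}

The one-step rule thus loses a factor $\sqrt{3/2}$ against the half-step rule. Melo's dependence on $S$ is tight, and his dependence on $\delta$ is not. For the sup norm, the half-step logit has regret $B\sqrt{T\log N}+O(1)$. By Theorem \ref{T1}, this constant is optimal among all learning rules as $N$ grows.

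For smoother payoffs, the loss from forecasting is much larger.

\begin{example}\label{E1}
Let $\xi_t$ be the $k$th difference of the payoffs, so that $\hat a(\omega)=(1-e^{\ii\omega})^k$, and let $U\ge\sqrt2B$. Then $\|a\|_2^2=\binom{2k}{k}$. The minimax regret on $\M_T(a)$ is therefore of order $k^{1/4}2^{-k}BV(T)$. On $\P_T(a)$ it is at least one sixth of its value on $\M_T(a)$, up to $O(T^{1/3})$.

The natural forecast is polynomial extrapolation, for which $\hat b=1-\hat a$. If $k$ is a multiple of six, then $\hat a(\pi/3)=1$ and $\rho(b)=\rho_{\pi/3}(b)=1$. By Theorem \ref{T2}, the SSA with this forecast loses a factor $\binom{2k}{k}^{1/2}$ on $\M_T(a)$ against the SSA with $b^*$. For $k=6$ the factor exceeds $30$. This loss is suffered by the algorithm, so no sharper analysis can remove it.
\end{example}

The DM need not know the filter, because she can learn the weights as she goes.

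\begin{proposition}\label{P1}
Let Assumption \ref{A} hold, and fix $m$, $U$ and $\eta\ge1$. There is a version of (\ref{ssa}) with $m$ recency weights updated online such that, whenever $\|u_t\|\le U$ for all $t$,
\[
\Reg^T\le\eta\varphi(0)+\frac{\Lambda}{2\eta}\min_{a\in\RR^{m+1},\,\|a\|_2=1}\ \sum_{t=1}^T\|(a*u)_t\|^2+C\Big(\frac{\sqrt T}{\eta}+\frac T{\eta^2}\Big).
\]
\end{proposition}

\section{Moving averages and Kolmogorov's criterion}\label{s4}

From here on we use the sup norm. Let $c=(c_k)_{k\ge0}$ be real and summable, with $c_0\ne0$. Suppose that payoffs are a moving average
\begin{equation}\label{ma}
u_t=\sum_{k\ge0}c_kv_{t-k},\qquad 1\le t\le T,
\end{equation}
of shocks $v_t\in\RR^N$ that nature chooses and the DM does not observe. Let $\mathcal A_T(c)$ be the class of such sequences with $\|u_t\|_\infty\le1$ and $\sum_{t\in\mathbb Z}\|v_t\|_\infty^2\le T$. Kolmogorov's interpolation error for this filter is
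\[
\kappa(c)=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|\hat c(\omega)|^2}\Big)^{-1/2},
\]
which is zero when the integral diverges.

\begin{theorem}\label{T3}
There is a constant $C_N$, depending only on $N$, such that
\[
\frac{\min\{1,\kappa(c)\}}{128}\le\liminf_{T\to\infty}\frac{\Reg^*(\mathcal A_T(c))}{\sqrt T}\le\limsup_{T\to\infty}\frac{\Reg^*(\mathcal A_T(c))}{\sqrt T}\le C_N\,\kappa(c).
\]
In particular, regret $o(\sqrt T)$ is attainable if and only if $\kappa(c)=0$.
\end{theorem}

Inequality (\ref{forecast}) cannot detect this threshold. Let $v_t=\nu\sigma_te_1$ for $1\le t\le T$ and $v_t=0$ otherwise, where the $\sigma_t$ are independent fair signs and $\nu=\min\{1,1/\|c\|_1\}$. Every forecast, linear or not, then has $\EE\|u_t-\beta_t\|_\infty^2\ge\nu^2c_0^2$ in each period. The worst-case right side of (\ref{forecast}) is therefore of order at least $\sqrt T$. The same shocks are admissible in the moving-average classes of the next section.

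\section{Bounded regret}\label{s5}

If $\hat c(\omega)=0$ for a finite filter $c$ and the shocks are bounded, then the sums $\sum_{r\le t}e^{\ii\omega r}u_r$ stay bounded. Nature can surprise the DM, but repeated surprises must be offset by payoffs that she can anticipate. We now show that this is enough to stop regret from growing.

Let $w_1,w_2,\dots$ be known unit vectors in a real Hilbert space, and put
\[
z_{it}=\sum_{r\le t}u_{ir}w_r .
\]
Given $K>0$, set $\eta=64K$. In period $t$, the DM computes from $\theta=\theta_{t-1}$ and $z_i=z_{i,t-1}$ a probability distribution $\pi$ on ordered pairs of alternatives, and numbers $\gamma_{ij}$:
\[
\pi_{ij}\propto\exp\Big(\frac{\theta_i+\theta_j}{\eta}-\frac{16\|z_i-z_j\|^2}{\eta^2}\Big),\qquad
\gamma_{ij}=\frac{32\langle z_i-z_j,w_t\rangle}{\eta}.
\]
She then plays
\begin{equation}\label{pair}
x_{it}=\sum_{j=1}^N\pi_{ij}(1-\gamma_{ij}).
\end{equation}
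Without the terms in $z$, this is the logit rule.

\begin{theorem}\label{T4}
If $\|z_{it}\|\le K$ for all $i$ and $t$, then (\ref{pair}) defines a probability vector, and $\Reg^T\le64K\log N$ for every $T$.
\end{theorem}

The order $K\log N$ cannot be improved in general. Take $w_t=(-1)^t$ and $K=1$. For $\lfloor\log_2N\rfloor$ periods, nature halves the set of alternatives that have always paid zero, and lets all the others pay $-1$. By discarding the half that carries more probability, it forces regret at least $\frac12\lfloor\log_2N\rfloor$.

\begin{corollary}\label{C2}
Let $c=(c_0,\dots,c_q)$ be known, with $c_0\neq0$. Consider the payoffs (\ref{ma}) with $\|v_t\|_\infty\le1$ for all $t\in\mathbb Z$.
\begin{itemize}
\item[i)] If $\hat c$ has a real zero, one learning rule has regret at most $C_c\log N$ for all $T$, where $C_c$ depends only on $c$. For $S$-period averages with $S\ge2$, one may take $C_c=192$.
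\item[ii)] If $\hat c$ has no real zero, the minimax regret is of order $\sqrt T$.
\end{itemize}
\end{corollary}

Averages over $S$ periods move by at most $2/S$ per period after the first. The one-step rule in (\ref{forecast}) guarantees regret of order $\sqrt T/S$ for them, while Corollary \ref{C2} removes the dependence on $T$. Zeros of fractional order fill the gap between the two cases of the corollary.

\begin{proposition}\label{P2}
Let $\sum_kc_kz^k=(1+z)^\alpha$ with $1/2<\alpha<1$. Consider the payoffs (\ref{ma}) with $\|v_t\|_\infty\le1$ for all $t$ and $v_t=0$ for $t\le0$. For fixed $N$, the minimax regret is of order $T^{1-\alpha}$.
\end{proposition}

\section{Related literature}\label{s6}

The closest work is the literature on optimistic learning. \citet{RST} and \citet{Chiang} bound regret against slowly changing payoffs, and the order $B\sqrt T$ is standard there. \citet{RS} introduce general forecasts. The three recency rules, with the factors $S^2$ and $(1-\delta)^{-3}$, are due to \citet{SALS}, and \citet{Melo} carries them over to RUMs. Refinements include \citet{SL} and, recently, \citet{YZ}. These bounds are expressed through forecast errors or payoff variation. To our knowledge, the exact leading term in Theorem \ref{T1}, the optimality of the weights (\ref{bstar}), and the criterion in Theorem \ref{T3} are new.

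Several of our tools have precedents. The negative term that (\ref{forecast}) discards is central to \citet{DFG}, who also use Fourier analysis to exploit it in games. \citet{AP} analyze optimistic methods in the frequency domain, and \citet{MOP} vary the weight of the optimistic term in saddle-point problems. The payoff sequence in Theorem \ref{T2}ii) oscillates and then rewards a single alternative, like the one that \citet{GPS} use against multiplicative weights. \citet{DEEK} use fast oscillations to give Optimistic Hedge linear regret in games. The use of approximate value functions as potentials follows work such as \citet{KKW}. Theorem \ref{T4} adds an auxiliary statistic to the potential, in the spirit of the Burkholder method of \citet{FRS}.

The case $c=(1,1)$ of Corollary \ref{C2} corresponds to \emph{alternating regret}. For the simplex, \citet{WTP}, \citet{Cevher} and \citet{Hait} give bounds of order $T^{1/3}$, up to logarithms. A horizon-free bound for this particular case may have been obtained in more recent work, and we claim no priority for it. Our contribution here is the result for arbitrary vectors $w_t$ and the classification of finite moving averages.

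\section{Final Remarks}\label{s7}

On the classes studied here, the value of recency bias is measured by how well payoffs can be interpolated. Under Melo's condition, this improves the constant and no learning rule can do better. For smoother or averaged payoffs, the gain can be exponential in the order of the filter or polynomial in the horizon.

Three questions remain. First, we find the exact leading term on $\P_T(a)$ only for $a=(1,-1)$. For other filters Theorem \ref{T1} gives an upper bound, and nonlinear rules might improve on it. Second, the error terms in \S\ref{s3} depend on $N$, and we have not made them uniform. Third, the rule (\ref{pair}) needs $K$ and the vectors $w_t$, and it would be useful to learn them online.

\appendix
\section{Proofs}\label{proofs}

We use two identities repeatedly. The definition (\ref{bstar}) is equivalent to
\begin{equation}\label{flat}
1-2\re\hat b^*(\omega)=|\hat a(\omega)|^2/\|a\|_2^2 .
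\end{equation}
If $\Psi$ has third derivatives bounded by $\Gamma$, and $u$ and $\beta$ are bounded, then Taylor's formula gives
\begin{equation}\label{taylor}
\Psi(\theta+u)-\Psi(\theta)-\langle\nabla\Psi(\theta+\beta),u\rangle=\tfrac12u'\nabla^2\Psi(\theta)(u-2\beta)+O(\Gamma).
\end{equation}

\begin{lemma}\label{L1}
Let $\rho(b)<\infty$ and $\|u_t\|\le U$. Let $H_1,\dots,H_T$ be positive semidefinite matrices with operator norms $\|H_t\|\le\Gamma_0$ and $\|H_{t+1}-H_t\|\le\Gamma_1$. Then
\[
\sum_{t=1}^Tu_t'H_t(u_t-2\beta_t)\le\rho(b)\sum_{t=1}^T\xi_t'H_t\xi_t+C(\Gamma_0+T\Gamma_1).
\]
\end{lemma}

\begin{proof}
Put $\mathcal E=\Gamma_0+T\Gamma_1$ and $r_k=\sum_{t\le T}u_t'H_tu_{t-k}$. For $l\ge k\ge0$, shifting the summation index by $k$ gives
\[
\sum_{t\le T}u_{t-k}'H_tu_{t-l}=r_{l-k}+O(k\mathcal E).
\]
Hence, for every real sequence $(g_k)_{k\ge0}$ with exponential decay,
\begin{equation}\label{shift}
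\sum_{t\le T}(g*u)_t'H_t(g*u)_t=\sum_{k,l}g_kg_lr_{|k-l|}+O(\mathcal E).
\end{equation}

The function $\rho(b)|\hat a|^2-1+2\re\hat b$ is even and nonnegative. Multiplied by the squared modulus of the denominator of $\hat b$, it is a nonnegative cosine polynomial. By the Fej\'er--Riesz theorem, such a polynomial is the squared modulus of a real polynomial in $e^{\ii\omega}$. Therefore
\[
1-2\re\hat b=\rho(b)|\hat a|^2-|\hat g|^2
\]
for a real, exponentially decaying $(g_k)_{k\ge0}$. Replacing each $e^{\ii k\omega}$ by $r_{|k|}$ yields
\[
r_0-2\sum_{k\ge1}b_kr_k=\rho(b)\sum_{k,l}a_ka_lr_{|k-l|}-\sum_{k,l}g_kg_lr_{|k-l|}.
\]
The left side is the sum to be bounded. Apply (\ref{shift}) to $a$ and to $g$, and use that the left side of (\ref{shift}) is nonnegative.
\end{proof}

\begin{lemma}\label{L2}
Fix $A>0$ and put $s_0=B^2T/(A^2\|a\|_2^2)$. For every $U$,
\[
\Reg^*(\M_T(a))\le A\,V(\lfloor s_0\rfloor)+O(T^{1/3}).
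\]
\end{lemma}

\begin{proof}
Let $W_0(\theta)=\max_i\theta_i$ and
\[
W_j(\theta)=\min_{x\in\Delta_N}\max_{\|v\|\le A}\{W_{j-1}(\theta+v)-\langle x,v\rangle\}.
\]
Backward induction gives $W_j(0)=AV(j)$. By induction, $W_j$ is convex and nondecreasing, and $W_j(\theta+y\mathbf 1)=W_j(\theta)+y$ for real $y$. Thus $W_j$ is $1$-Lipschitz in the sup norm, and $0\le W_j-W_{j-1}\le C$. Averaging over $\pm v$ in the definition gives
\begin{equation}\label{mid}
W_j(\theta)\ge\tfrac12W_{j-1}(\theta+v)+\tfrac12W_{j-1}(\theta-v)\qquad\text{for }\|v\|\le A.
\end{equation}

Extend $W_s$ to real $s\ge0$ by linear interpolation. Put $\tau=T^{1/3}$ and $\Psi_s(\theta)=\EE W_s(\theta+\tau Z)$, where $Z$ is standard Gaussian. Then $\Psi_s$ is convex, $\nabla\Psi_s\in\Delta_N$, and $W_s\le\Psi_s\le W_s+C\tau$. Differentiating the Gaussian kernel gives
\[
\|\nabla^2\Psi_s\|\le C\tau^{-1},\qquad\|\nabla^3\Psi_s\|\le C\tau^{-2},\qquad\|\nabla^2\Psi_s-\nabla^2\Psi_{s'}\|\le C|s-s'|\tau^{-2}.
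\]
Inequality (\ref{mid}) survives the smoothing. With these bounds, it implies that for noninteger $s$ and $\|v\|\le A$,
\begin{equation}\label{ds}
\partial_s\Psi_s(\theta)\ge\tfrac12v'\nabla^2\Psi_s(\theta)v-C\tau^{-2}.
\end{equation}

Define $s_t=s_{t-1}-\|\xi_t\|^2/(A^2\|a\|_2^2)$. On $\M_T(a)$ we have $s_T\ge0$, and the decrements are bounded. Let the DM play $x_t=\nabla\Psi_{s_{t-1}}(\theta_{t-1}+\beta_t)$ with the weights $b^*$, and put $H_t=\nabla^2\Psi_{s_{t-1}}(\theta_{t-1})$. Integrating (\ref{ds}) with $v=A\xi_t/\|\xi_t\|$ gives
\[
\Psi_{s_{t-1}}(\theta_t)-\Psi_{s_t}(\theta_t)\ge\frac{\xi_t'H_t\xi_t}{2\|a\|_2^2}-C\tau^{-2},
\]
which is also true when $\xi_t=0$. Together with (\ref{taylor}), this yields
\[
\Psi_{s_t}(\theta_t)-\Psi_{s_{t-1}}(\theta_{t-1})-\langle x_t,u_t\rangle\le\tfrac12u_t'H_t(u_t-2\beta_t)-\frac{\xi_t'H_t\xi_t}{2\|a\|_2^2}+C\tau^{-2}.
\]

Now sum over $t$. By (\ref{flat}), $\rho(b^*)=1/\|a\|_2^2$. Lemma \ref{L1} applies with $\Gamma_0=C/\tau$ and $\Gamma_1=C/\tau^2$. Since $\Psi_{s_T}\ge W_0$, we obtain
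\[
\Reg^T\le\Psi_{s_0}(0)+C(\tau^{-1}+T\tau^{-2})\le AV(\lfloor s_0\rfloor)+CT^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
The upper bound is Lemma \ref{L2} with $A=B/\|a\|_2$. The same lemma, with $a=(1)$, $B=U=1$ and $A=\sqrt\ell$, shows that for each fixed integer $\ell\ge1$,
\begin{equation}\label{scale}
\sqrt\ell\,V(\lfloor T/\ell\rfloor)\ge V(T)-O(T^{1/3}).
\end{equation}

For the lower bound, take $\ell=m+1$ and $A=B\sqrt\ell/\|a\|_2\le U$. Divide time into $n=\lfloor T/\ell\rfloor$ blocks of length $\ell$. Nature plays an arbitrary vector of norm at most $A$ in the first period of each block, and zero in all other periods. Each $\xi_t$ involves at most one of these vectors, so
\[
\sum_t\|\xi_t\|^2\le nA^2\|a\|_2^2\le B^2T.
\]
The DM thus faces an unrestricted $n$-period problem, and her worst-case regret is at least $AV(n)$. Now apply (\ref{scale}). For $a=(1,-1)$ we have $A=B$, and these sequences belong to $\P_T(a)$. \qed

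\subsection{Proof of Theorem \ref{T2}}
Put $\Psi(\theta)=\eta\varphi(\theta/\eta)$ and $H_t=\nabla^2\Psi(\theta_{t-1})$. Summing (\ref{taylor}) gives
\begin{equation}\label{exact}
\Reg^T=\max_i\theta_{iT}-\Psi(\theta_T)+\eta\varphi(0)+\frac12\sum_{t=1}^Tu_t'H_t(u_t-2\beta_t)+O(T/\eta^2).
\end{equation}

i) By Jensen's inequality, $\Psi(\theta)\ge\max_i\theta_i$. Apply Lemma \ref{L1} with $\Gamma_0=C/\eta$ and $\Gamma_1=C/\eta^2$, and use $\xi_t'H_t\xi_t\le\Lambda\|\xi_t\|^2/\eta$.

ii) Fix $\nu\in(0,1)$. Choose $\theta^*$ and $v$ with $\|v\|=1$ and $v'\nabla^2\varphi(\theta^*)v\ge(1-\nu)\Lambda$. As $y\to\infty$, the difference $\varphi(\theta^*+ye_1)-\theta_1^*-y$ decreases to $\EE\epsilon_1=0$. Fix $y$ for which it is at most $\nu$.

Nature uses three phases. The first moves $\theta$ from $0$ to $\eta\theta^*$ in $O(\eta)$ equal steps of norm at most $\min\{U,\nu B/(2\|a\|_1)\}$. The third adds $\eta ye_1$ in the same way. The second fills the remaining $T-O(\eta)$ periods with
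\[
u_t=A\,h_t\cos(\omega t)\,v .
\]
The envelope $h_t$ rises linearly from $0$ to $1$ over $M$ periods, stays at $1$, and returns to $0$ over the last $M$ periods of the phase.

For the class $\M_T(a)$ with $\omega<\pi$, take $A=(1-\nu)\sqrt2B/|\hat a(\omega)|$. Then
\[
\sum_t\|\xi_t\|^2\le(1-\nu)^2B^2T+O(\eta)\le B^2T
\]
for large $T$. In all other cases, take $A=(1-\nu)B/|\hat a(\omega)|$. Then
\[
\|\xi_t\|\le(1-\nu)B+Am\|a\|_1/M+\nu B/2\le B
\]
if $M$ is a large enough constant. In both cases $A\le U$.

The partial sums of $h_t\cos(\omega t)$ are bounded. Hence $H_t=\nabla^2\varphi(\theta^*)/\eta+O(\eta^{-2})$ during the second phase, and $\theta_T=\eta(\theta^*+ye_1)+O(1)$. The latter gives
\[
\max_i\theta_{iT}-\Psi(\theta_T)\ge-\nu\eta-O(1).
\]
The time average of $\cos(\omega t)\cos(\omega(t-k))$ is $\chi\cos(k\omega)$, where $\chi=1/2$ for $\omega<\pi$ and $\chi=1$ for $\omega=\pi$. The first and third phases have $O(\eta)$ periods, each contributing $O(1/\eta)$ to the sum in (\ref{exact}). The weights $b_k$ decay exponentially, so
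\[
\sum_tu_t'H_t(u_t-2\beta_t)=\chi A^2\big(1-2\re\hat b(\omega)\big)\,v'\nabla^2\varphi(\theta^*)v\,\frac T\eta+O(1+T/\eta^2).
\]
All error terms are $o(\eta+T/\eta)$. Substitute in (\ref{exact}), and let $\nu\to0$.

iii) If $\rho(b)<\infty$, the continuous function $\rho(b)|\hat a|^2-1+2\re\hat b$ is nonnegative. Its mean over the circle is $\rho(b)\|a\|_2^2-1$, which proves the inequality. The mean is zero exactly when the function vanishes. By (\ref{flat}), this happens exactly when $b=b^*$. \qed

\subsection{Proof of Corollary \ref{C1}}
The minimum over $\eta$ of $\eta\varphi(0)+r\Lambda B^2T/(2\eta)$ is $\mathcal B(r)$. It therefore suffices to evaluate $\rho_\omega$ and apply Theorem \ref{T2}. Write $y=|\hat a(\omega)|^2=2-2\cos\omega$.

For the half-step rule, $\rho_\omega=1/2$ at every frequency, including $\pi$. For the one-step rule, $\rho_\omega=1-1/y$, which has its maximum $3/4$ at $\omega=\pi$.

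If the weights are nonnegative and sum to one, then
\[
1-2\re\hat b\le|1-\hat b|^2\le y\Big(\sum_kkb_k\Big)^2 .
\]
This gives the last two values of $\overline r$. For the $S$-step rule, $\hat b(2\pi/S)=0$, so $\rho_{2\pi/S}\ge S^2/(4\pi^2)$. For the geometric weights $b_k=(1-\delta)\delta^{k-1}$, direct computation gives
\[
\rho_\omega=\frac{y-(1-\delta)^2}{y\,\big((1-\delta)^2+\delta y\big)} .
\]
At $y=2(1-\delta)^2$ this is at least $(1-\delta)^{-2}/6$. Halving these two lower bounds gives the values of $\underline r$.

Finally, Melo normalizes the geometric weights by $1-\delta^t$ in period $t$. This changes $\beta_t$ by $O(\delta^t)$ and the regret by $O(1/\eta)$. \qed

\subsection{Details for Example \ref{E1}}
Let $\ell=\lceil\sqrt k\rceil\le2\sqrt k$. By unimodality, the binomial coefficients $\binom kj$ with $j$ in one residue class modulo $\ell$ sum to at most
\[
2^k/\ell+2\max_j\tbinom kj\le3\cdot2^k/\sqrt k .
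\]
Nature can therefore play any vector of norm at most $A=B\sqrt k/(3\cdot2^k)$ in every $\ell$th period, and zero otherwise, while staying in $\P_T(a)$. By (\ref{scale}), the minimax regret is at least
\[
\frac{Bk^{1/4}2^{-k}}{3\sqrt2}\,V(T)-O(T^{1/3}).
\]
Since $\binom{2k}k\ge4^k/(2\sqrt k)$, the coefficient of $V(T)$ is at least $B/(6\|a\|_2)$.

For polynomial extrapolation, $\rho_\omega=1-|1-1/\hat a(\omega)|^2\le1$. Equality holds at $\omega=\pi/3$ when six divides $k$, because $1-e^{\ii\pi/3}=e^{-\ii\pi/3}$. \qed

\subsection{Proof of Proposition \ref{P1}}
Define the bounded vector $g_t\in\RR^m$ by $g_{tk}=u_t'\nabla^2\varphi(\theta_{t-1}/\eta)u_{t-k}$. Choose the weights $b_t\in[-1,1]^m$ by projected gradient ascent on the gains $\langle b,g_t\rangle$, with step $T^{-1/2}$. By \citet{Zinkevich}, for every $b\in[-1,1]^m$,
\[
\sum_t\langle b_t,g_t\rangle\ge\sum_t\langle b,g_t\rangle-C\sqrt T .
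\]
Identity (\ref{exact}) remains valid, and the weights enter its main term through $-\sum_t\langle b_t,g_t\rangle/\eta$. We may therefore replace $b_t$ by any fixed $b\in[-1,1]^m$ at a cost of $C\sqrt T/\eta$.

For a unit filter $a$, the weights (\ref{bstar}) lie in $[-1,1]^m$ by the Cauchy--Schwarz inequality. Apply Lemma \ref{L1} to them as in Theorem \ref{T2}i). In this case $g=0$ in the proof of the lemma, so its constant is uniform over unit filters. \qed
\medskip

The remaining lower bounds use the following fact.

\begin{lemma}\label{L3}
Let $u_t=\nu\sigma_te_1$ for $1\le t\le T$, where $\nu>0$ and the $\sigma_t$ are independent fair signs. If $u\in\mathcal C$ with probability at least $255/256$, then $\Reg^*(\mathcal C)\ge\nu\sqrt T/8$.
\end{lemma}

\begin{proof}
Put $\Sigma=\sum_t\sigma_t$. For any learning rule,
\[
\Reg^T=\nu\Big(\max\{\Sigma,0\}-\sum_t\sigma_tx_{1t}\Big).
\]
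The last sum has mean zero and variance at most $T$. Since $\EE|\Sigma|\ge\sqrt{T/3}$, the regret has mean at least $\nu\sqrt T/4$. Its $L^2$ norm is at most $2\nu\sqrt T$. By the Cauchy--Schwarz inequality, the event $u\notin\mathcal C$ contributes at most $\nu\sqrt T/8$ to the mean. Some sequence in $\mathcal C$ therefore has regret at least $\nu\sqrt T/8$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
For the lower bound, suppose that $\kappa=\kappa(c)>0$. The Fourier coefficients of $1/\hat c$ form a real two-sided sequence $g$ with $\|g\|_2=1/\kappa$. Take $u$ as in Lemma \ref{L3} with $\nu=\min\{1,\kappa/16\}$, extend it by zero, and put $v=g*u$. Then $c*v=u$ and
\[
\EE\sum_t\|v_t\|_\infty^2=\nu^2T/\kappa^2\le T/256 .
\]
Markov's inequality and Lemma \ref{L3} give the claim.

For the upper bound, fix $\nu>0$. The function $f=1/\max\{|\hat c|,\nu\}$ is continuous, even and positive. Hence some real cosine polynomial lies between $f/2$ and $f$. Shifting its coefficients gives a filter $a$, of some order $m$, with $f/2\le|\hat a|\le f$. In particular, $|\hat a\hat c|\le1$.

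For $u\in\mathcal A_T(c)$ and $m<t\le T$ we have $\xi_t=(a*c*v)_t$. Parseval's identity gives
\[
\sum_{t\le T}\|\xi_t\|_\infty^2\le\sum_t\|v_t\|_2^2+O(1)\le(N+1)T
\]
for large $T$. The upper bound in Theorem \ref{T1} now yields
\[
\limsup_{T\to\infty}\frac{\Reg^*(\mathcal A_T(c))}{\sqrt T}\le\frac{\sqrt{2(N+1)\log N}}{\|a\|_2}.
\]
Finally, $4\|a\|_2^2\ge\frac1{2\pi}\int f^2$, and this integral increases to $\kappa(c)^{-2}$ as $\nu\to0$. \qed

\subsection{Proof of Theorem \ref{T4}}
The matrix $\pi$ is symmetric, $\gamma$ is antisymmetric, and $|\gamma_{ij}|\le1$. Hence $x_t\in\Delta_N$. Define
\[
\Psi_t=\frac\eta2\log\sum_{i,j}\exp\Big(\frac{\theta_{it}+\theta_{jt}}\eta-\frac{16\|z_{it}-z_{jt}\|^2}{\eta^2}\Big).
\]
Then $\Psi_0=\eta\log N$, and the diagonal terms give $\Psi_T\ge\max_i\theta_{iT}$. It suffices to show that $\Psi_t-\Psi_{t-1}\le\langle x_t,u_t\rangle$.

Fix $t$ and write $u=u_t$. Since $u_iw_t=z_{it}-z_{i,t-1}$, we have $|u_i|\le2K$. Put
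\[
Y_{ij}=(1-\gamma_{ij})u_i+(1+\gamma_{ij})u_j,\qquad D_{ij}=16(u_i-u_j)^2/\eta^2 .
\]
Expanding the squared norms gives $\Psi_t-\Psi_{t-1}=\frac\eta2\log\EE_\pi e^{Y/\eta-D}$. By (\ref{pair}) and the symmetries above, $\EE_\pi Y=2\langle x_t,u\rangle$. With $X=(Y-\EE_\pi Y)/\eta$, it remains to prove that $\EE_\pi e^{X-D}\le1$.

We have $|X|\le1/8$ and $0\le D\le1/16$. Therefore
\begin{equation}\label{exp}
e^{X-D}\le e^X(1-D/2)\le1+X+X^2-D/3 .
\end{equation}
Let $p_i\propto e^{\theta_{i,t-1}/\eta}$, and let $\mu$ and $s^2$ be the mean and variance of $u_i$ under $p$. Because $16\|z_i-z_j\|^2/\eta^2\le1/64$,
\[
e^{-1/64}p_ip_j\le\pi_{ij}\le e^{1/64}p_ip_j .
\]
The number $Y_{ij}/2$ is a convex combination of $u_i$ and $u_j$. Thus $(Y_{ij}-2\mu)^2\le4(u_i-\mu)^2+4(u_j-\mu)^2$, and
\[
\EE_\pi X^2\le\frac{\EE_\pi(Y-2\mu)^2}{\eta^2}\le\frac{9s^2}{\eta^2},\qquad
\EE_\pi D\ge e^{-1/64}\,\frac{32s^2}{\eta^2}\ge\frac{31s^2}{\eta^2}.
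\]
Since $\EE_\pi X=0$, taking expectations in (\ref{exp}) completes the proof. \qed

\subsection{Proof of Corollary \ref{C2}}
i) Let $\hat c(\omega)=0$. Put $d_k=\sum_{j\le k}c_je^{\ii j\omega}$ and $\tilde v_t=e^{\ii\omega t}v_t$. Since $d_q=0$, summation by parts gives
\[
e^{\ii\omega t}u_t=\sum_{k<q}d_k(\tilde v_{t-k}-\tilde v_{t-k-1}).
\]
The right side telescopes in $t$. Theorem \ref{T4} therefore applies in $\mathbb C\cong\RR^2$, with $w_t=e^{\ii\omega t}$ and $K=2\sum_{k<q}|d_k|$.

For $S$-period averages, take $\omega=2\pi\lfloor S/2\rfloor/S\in[2\pi/3,\pi]$. Then $|d_k|\le1/(S\sin(\omega/2))\le2/(\sqrt3S)$, so $K\le3$.

ii) The function $1/\hat c$ is smooth, so its Fourier coefficients $g$ are summable. Every sequence with $\|u_t\|_\infty\le1/\|g\|_1$ is admissible, with $v=g*u$. Every admissible sequence has $\|u_t\|_\infty\le\|c\|_1$. The minimax regret thus lies between $V(T)/\|g\|_1$ and $\|c\|_1V(T)$, and $V(T)$ is of order $\sqrt T$. \qed

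\subsection{Proof of Proposition \ref{P2}}
Put $\tilde u_t=(-1)^tu_t$ and $\tilde v_t=(-1)^tv_t$. Then $\tilde u$ is obtained from $\tilde v$ by the filter $(1-z)^\alpha$. The partial sums of $\tilde u$ are obtained by the filter $(1-z)^{\alpha-1}$, whose $k$th coefficient is $O((k+1)^{-\alpha})$. Theorem \ref{T4} applies with $w_t=(-1)^t$ and $K=CT^{1-\alpha}$. This proves the upper bound.

For the lower bound, take $u$ as in Lemma \ref{L3}. The corresponding shocks are $\tilde v_t=\nu X_te_1$, where
\[
X_t=\sum_{r=1}^tg_{t-r}(-1)^r\sigma_r
\]
and the $g_k$ are the coefficients of $(1-z)^{-\alpha}$. They satisfy $0\le g_k\le C(k+1)^{\alpha-1}$ and $|g_{k+1}-g_k|\le C(k+1)^{\alpha-2}$. With $H=\alpha-1/2>0$, it follows that
\[
\EE(X_{t+n}-X_t)^2\le C\sum_{k<2n}(k+1)^{2\alpha-2}+Cn^2\sum_{k\ge n}k^{2\alpha-4}\le Cn^{2H}.
\]

Fix $p>1/H$. Khintchine's inequality gives $\|X_{t+n}-X_t\|_{L^p}\le Cn^H$. Each $X_t$ with $t\le T$ is a sum of increments over dyadic intervals, at most one of each length. Hence
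\[
\Big\|\max_{t\le T}|X_t|\Big\|_{L^p}\le C\sum_{j\ge0:\,2^j\le T}(T/2^j)^{1/p}2^{jH}\le CT^H .
\]
If $\nu$ is a small enough constant multiple of $T^{-H}$, the shocks are therefore admissible with probability at least $255/256$. Lemma \ref{L3} gives regret of order at least $T^{1/2-H}=T^{1-\alpha}$. \qed

\end{document}
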